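# A characterization of the Bayes errors of sampled curves

Claude

*Autonomous unpublished manuscript*

*Une caractérisation des erreurs de Bayes de courbes discrétisées*

**Abstract.** On a fixed sampling grid, the error of the spline SVM of Villa and Rossi tends to the Bayes error of the sampled curve. This note determines how that limit can depend on the grid. A function from the nonempty finite subsets of $(0,1)$ to $[0,1/2]$ occurs if and only if it is non-increasing for inclusion and upper semicontinuous. Bounded $C^\infty$ curves suffice. Under additional strict monotonicity assumptions, we also prescribe the errors exactly with polynomial curves and, for continuous functions on grids with a minimal spacing, in Gaussian noise.

**Résumé.** Une fonction de la grille, à valeurs dans $[0,1/2]$, est l'erreur de Bayes d'une courbe $C^\infty$ discrétisée si et seulement si elle est décroissante pour l'inclusion et semi-continue supérieurement. Sous des hypothèses supplémentaires, nous traitons aussi les courbes polynomiales et les observations bruitées.

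## Abridged version

Villa and Rossi [17] classify a random curve from its values on a grid $\tau$, using a Gaussian SVM on the derivatives of an interpolating spline. As the sample grows, the error tends to the Bayes error $Err^*_\tau$ of these values. Along nested dense grids, $Err^*_\tau$ tends to the Bayes error $Err^*$ of the whole curve. We describe all the functions $\tau\mapsto Err^*_\tau$ that can occur.

**Theorem.** *Let $e$ map the nonempty finite subsets of $(0,1)$ to $[0,1/2]$. There is a labelled random continuous curve with $Err^*_\tau=e(\tau)$ for every $\tau$ if and only if $e$ does not increase when points are added and is upper semicontinuous in the positions of the points. The curve can then be taken $C^\infty$ and bounded.*

One distribution therefore takes the prescribed values on all grids of all sizes. In particular, the limit over grids in [17] has no distribution-free rate, even if the grids are chosen with full knowledge of the distribution.

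The construction uses bump functions and exact observations. Two further theorems show that much of this freedom remains without them.

- Under Gaussian noise, on grids with a given minimal spacing, every continuous strictly decreasing function with values in $(0,1/2)$ occurs (Theorem 4.1).
- Without noise, polynomials realize every upper semicontinuous $e\ge0$ whose ranges on successive grid sizes are stacked below $1/2$ with positive gaps. Degree $D$ suffices for grids of at most $D$ points, and this degree is optimal (Theorem 6.2).

## 1. Introduction

Let $(X,Y)$ be a random pair, with $X\in C([0,1])$ and $Y\in\{-1,1\}$. The pair is *balanced* if $\mathbb P(Y=1)=1/2$. A *grid* is a nonempty finite subset of $(0,1)$. We write $\mathcal T$ for the set of grids, and identify the set $\mathcal T_d$ of grids of size $d$ with $\{0<t_1<\dots<t_d<1\}$. The *profile* of the pair is the function
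$$\tau\mapsto Err^*_\tau=\inf_\phi\,\mathbb P\big(\phi((X(t))_{t\in\tau})\ne Y\big).$$

In [17], $X$ is bounded in a subspace $\mathcal H_1$ of the Sobolev space $\mathcal H^m$, defined by boundary conditions. We take these conditions to bear on the derivatives of order less than $m$ at $0$ and $1$. The interpolating spline and the sampled values determine each other. By Steinwart's theorem [14], the error of the suitably regularized SVM tends in probability to $Err^*_\tau$. The profile is thus the limiting error of this SVM, and a lower bound for every other classifier on the same grid.

The profile converges to $Err^*$ along nested dense grids [17, Lemme 2.2], and along quasi-uniform grids under a moment condition [13]. Methods for selecting sampling points [2, 7] look for grids on which it is small. We ask what else can be said about it without assumptions on the distribution.

For finitely many measurements, Cover and Van Campenhout [4] showed that the errors of the subsets can be ranked in any order compatible with inclusion. Van Campenhout [16] passed from rankings to numerical values. Csirmaz [5] constructed secret sharing schemes for infinitely many participants, with shares in unrestricted spaces and no regularity from one participant to another. Here there is a continuum of measurements, each is one real number, and together they must form a smooth curve. We know of no earlier characterization in this setting.

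For polynomial curves, the question concerns linear projections of measures. The nearest results we know concern sets. Talagrand [15] prescribed the lengths of the projections of a compact planar set, and Davies [6] and Falconer [9] prescribed projections up to null sets; see [3] for recent nonlinear versions. A Bayes error depends also on how two masses are distributed within these projections.

## 2. Overlap of two measures

Let $E$ be a separable Banach space. Let $\pi_\theta:E\to\mathbb R^k$ be a bounded family of linear maps, indexed by a metric space $\Theta$, such that $\theta\mapsto\pi_\theta x$ is continuous for each $x$. For finite positive measures $\mu,\nu$ on $E$, put
$$\mathcal O_\theta(\mu,\nu)=\|\pi_\theta\mu\wedge\pi_\theta\nu\|=\inf_{0\le\phi\le1}\Big[\int\phi\circ\pi_\theta\,d\mu+\int(1-\phi\circ\pi_\theta)\,d\nu\Big].$$
Here $\pi_\theta\mu$ is the image measure and $\|\cdot\|$ is the total variation norm, which is the $L^1$ norm for densities. If $\pi_\tau$ is evaluation on $\tau$ and $\mu^\pm=\mathbb P(X\in\cdot\,,Y=\pm1)$, then $Err^*_\tau=\mathcal O_\tau(\mu^+,\mu^-)$.

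The overlap is symmetric and non-decreasing in each measure. The elementary properties of the minimum give
$$\mathcal O_\theta\Big(\sum_i\mu_i,\sum_i\nu_i\Big)\ge\sum_i\mathcal O_\theta(\mu_i,\nu_i),\tag{1}$$
$$\mathcal O_\theta(\mu+\mu',\nu)\le\mathcal O_\theta(\mu,\nu)+\mathcal O_\theta(\mu',\nu),\tag{2}$$
$$|\mathcal O_\theta(\mu,\nu)-\mathcal O_\theta(\mu',\nu)|\le\|\pi_\theta(\mu-\mu')\|.\tag{3}$$
Equality holds in (1) when the projected pairs are carried by disjoint sets.

**Lemma 2.1.** *The map $(\theta,\mu,\nu)\mapsto\mathcal O_\theta(\mu,\nu)$ is upper semicontinuous, measures carrying the weak topology. If $\Theta$ is compact and $f$ is continuous, the condition "$\mathcal O_\theta(\mu,\nu)<f(\theta)$ for all $\theta$" is weakly open.*

*Proof.* By density in $L^1$, the infimum can be restricted to Lipschitz $\phi$. For such a $\phi$, the functions $\phi\circ\pi_\theta$ are uniformly Lipschitz and depend pointwise continuously on $\theta$. The bracket is therefore jointly continuous, and an infimum of continuous functions is upper semicontinuous. The second assertion follows by compactness. $\square$

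## 3. Smooth curves

Call a random curve *smooth* if it is $C^\infty$ and its derivative of each order $j\ge0$ is bounded by a deterministic constant and vanishes at $0$ and $1$. Such a curve is bounded in every space $\mathcal H_1$ above.

We first show that a smooth curve can carry countably many signs, each readable exactly on a prescribed interval. Deterministic amplitudes would cause ambiguities where two terms cancel, so we randomize their orders of magnitude.

**Lemma 3.1.** *Let $(\xi_a)_{a\ge1}$ be random signs, defined jointly with $Y$, and let $I_a\subset(0,1)$ be nonempty open intervals. There is a smooth curve $X$ such that, for every grid $\tau$, $Err^*_\tau$ is the Bayes error for predicting $Y$ from $\{\xi_a:I_a\cap\tau\ne\emptyset\}$.*

*Proof.* Take $\psi_a\in C^\infty(\mathbb R)$ with $0\le\psi_a\le1$ and $\{\psi_a>0\}=I_a$. Let $(a(b))_{b\ge1}$ take each positive integer value infinitely often. Define
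$$M_1=1,\qquad n_b=bM_b,\qquad M_{b+1}=2n_bM_b.$$
Let $R_b$ be uniform on $\{7^{-1},\dots,7^{-n_b}\}$, these variables being independent of each other and of $(Y,(\xi_a))$. Choose successively $\varepsilon_b>0$ with
$$\varepsilon_b\|\psi_{a(b)}\|_{C^b}\le2^{-b},\qquad\varepsilon_{b+1}\le\varepsilon_b7^{-n_b}/(2b).$$
Then
$$X=\sum_{b\ge1}\varepsilon_bR_b\,\xi_{a(b)}\psi_{a(b)}$$
is smooth. Its value at $t$ depends only on $(R_b)$ and on the $\xi_a$ with $t\in I_a$. It remains to show that each of these signs is almost surely a function of $X(t)$.

Fix $t\in I_a$. Take $b\ge2/\psi_a(t)$ with $a(b)=a$, and put $c=\varepsilon_b\psi_a(t)$. At $t$, the sum $S$ of the first $b-1$ terms belongs to a deterministic set $F$ of at most $M_b$ points. The terms after the $b$-th contribute at most $\varepsilon_b7^{-n_b}/b\le cR_b/2$ in absolute value. Hence
$$cR_b/2\le\xi_a\,(X(t)-S)\le3cR_b/2.$$

Let $f$ be a point of $F$ nearest to $X(t)$, and estimate $\xi_a$ by the sign of $X(t)-f$. If this fails, $X(t)$ lies between $S$ and $f$, so $|f-S|\in[cR_b/2,3cR_b]$. The $n_b$ possible intervals are disjoint, and $R_b$ is independent of $S$. Given $S$, at most $M_b$ values of $R_b$ can therefore cause a failure, which has probability at most $1/b$. Thus $\xi_a$ is a limit in probability of functions of $X(t)$. $\square$

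For a function $e$ on grids, consider the following hypotheses.

**(H1)** If $\tau\subset\tau'$, then $e(\tau')\le e(\tau)$.

**(H2)** The restriction of $e$ to each $\mathcal T_d$ is upper semicontinuous.

**Theorem 3.2.** *A function $e:\mathcal T\to[0,1/2]$ is the profile of a pair with continuous curves if and only if it satisfies (H1) and (H2). In that case it is the profile of a balanced pair with smooth curves.*

*Proof.* Every profile satisfies (H1), and (H2) follows from Lemma 2.1. For the converse we use the classical device of splitting a secret independently for each authorized coalition [1, 10].

A *clause* $c=(r_c;I_1,\dots,I_k)$ consists of a rational number and disjoint nonempty open subintervals of $(0,1)$ with rational endpoints, such that
$$e(\{t_1,\dots,t_k\})<r_c\quad\text{whenever } t_i\in I_i \text{ for all } i.$$
There are countably many clauses. A grid *meets* $c$ if it meets each of its intervals. By (H1), $e(\tau)<r_c$ whenever $\tau$ meets $c$. By (H2),
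$$e(\tau)=\inf\{r_c:\tau\text{ meets }c\}.\tag{4}$$

Let $Y$ be a fair sign, and let $U$ be independent of $Y$ and uniform on $(0,1/2)$. Given $(U,Y)$, draw signs $(\xi_{c,1},\dots,\xi_{c,k})$ independently for each clause:

- uniformly on $\{-1,1\}^k$ if $U\le r_c$;
- uniformly among the vectors with product $Y$ if $U>r_c$.

Attach $\xi_{c,i}$ to the $i$-th interval of $c$. Attach the binary digits of $U$, written as signs, to the interval $(0,1)$. Apply Lemma 3.1. A grid $\tau$ then sees $U$ and the signs whose intervals it meets.

If $U>e(\tau)$, then by (4) the grid meets a clause with $r_c<U$. The product of the signs of the first such clause is $Y$.

If $U\le e(\tau)$, every clause met by $\tau$ has uniform signs. Every other clause shows only a proper subset of its signs, and such a subset is uniform under both rules. Given $U$, the visible signs are therefore independent of $Y$.

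It follows that $Err^*_\tau=\frac12\mathbb P(U\le e(\tau))=e(\tau)$. $\square$

The martingale argument of [17] applies to continuous curves and gives $Err^*=\inf_\tau Err^*_\tau$. We obtain a converse to the convergence lemma of [17]. The *mesh* of $\tau$ is the largest gap in $\tau\cup\{0,1\}$.

**Corollary 3.3.** *Let $(a_j)$ be a sequence in $[0,1/2]$.*

1. *If $a_j$ decreases to $0$, there is a pair with smooth curves such that $Err^*=0$ and $Err^*_\tau=a_{|\tau|}$ for every grid $\tau$.*
2. *Let $(\tau_j)$ be grids whose mesh tends to $0$. There is a pair with $Err^*_{\tau_j}=a_j$ for all $j$ if and only if $a_j\to\inf_ia_i$ and $a_j\le a_i$ whenever $\tau_i\subset\tau_j$. Its curves can be taken smooth.*

*Proof.* The first assertion is immediate. In the second, the condition on inclusions is clearly necessary. Any grid $\tau$ is a limit of subgrids of the $\tau_j$, so (H1) and (H2) give $\limsup_j a_j\le Err^*_\tau$. Taking $\tau=\tau_i$ proves the convergence condition.

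Conversely, fix $i$ and $r>a_i$. Only finitely many $j$ have $a_j\ge r$, and none of these $\tau_j$ contains $\tau_i$. Let $\mathcal U_{i,r}$ be the set of grids at distance less than $\delta$ from every point of $\tau_i$, where $\delta>0$ is small enough to exclude those $\tau_j$. This set is open, stable under adding points, and contains $\tau_i$. Hence
$$e(\tau)=\min\big(1/2,\ \inf\{r:\tau\in\mathcal U_{i,r}\text{ for some }i\text{ with }a_i<r\}\big)$$
satisfies (H1), (H2) and $e(\tau_j)=a_j$. $\square$

## 4. Noisy observations

Suppose now that each sampled value is corrupted by an independent $\mathcal N(0,\sigma^2)$ error. For $0<\delta<1/2$, let $\mathcal T^\delta$ be the compact set of grids in $[\delta,1-\delta]$ whose points are at least $\delta$ apart.

For a finite measure $Q$ on labelled curves, let $N_Q^\sigma(\tau)$ be the overlap of the two classes after sampling and adding noise. When $Q$ is a probability, this is the noisy Bayes error. Shifting the Gaussian noise by a vector $v$ changes its law by at most $|v|/\sigma$ in norm. Hence $N_Q^\sigma$ is continuous, by dominated convergence. It also satisfies (H1).

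**Theorem 4.1.** *Let $\sigma>0$. Let $e:\mathcal T^\delta\to(0,1/2)$ be continuous, with $e(\tau')<e(\tau)$ whenever $\tau\subsetneq\tau'$. There is a balanced law $Q$, carried by countably many polynomials, such that $N^\sigma_Q=e$ on $\mathcal T^\delta$. No bound on their degrees or amplitudes is asserted.*

*Proof.* Call $r:\mathcal T^\delta\to[0,1/2]$ *admissible* if it is continuous and satisfies (H1). We claim that such an $r$ is a uniform limit of functions $N_P^\sigma$, with $P$ balanced and carried by finitely many polynomials.

Extended by $0$ outside $\mathcal T^\delta$, the function $r$ satisfies (H1) and (H2). Let $P_0$ be the law given by Theorem 3.2. As $\sigma'\downarrow0$, the functions $N_{P_0}^{\sigma'}\ge r$ decrease. Their limit is $r$ by Lemma 2.1, and the convergence is uniform by Dini's theorem. Fix a small $\sigma'$. The curves of $P_0$ lie in a compact subset of $C([0,1])$, so we can replace them by finitely many polynomials with a uniform error negligible compared with $\sigma'$. Multiplying these polynomials by $\sigma/\sigma'$ proves the claim.

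By compactness and the strict inequalities, there is $\eta>0$ such that every continuous function within $\eta$ of $e$ is admissible. We construct balanced measures $0=Q_0\le Q_1\le\cdots$, each carried by finitely many polynomials, such that $Q_j$ has mass $1-2^{-j}$ and
$$r_j:=2^j(e-N^\sigma_{Q_j})\quad\text{satisfies}\quad\|r_j-e\|_\infty<\eta.$$

Given $Q_j$, choose $P$ with $N_P^\sigma$ close to $r_j$. Let $P'$ be obtained by adding a large constant to its curves, and put $Q_{j+1}=Q_j+2^{-j-1}P'$. As the constant grows, a threshold on the first observation separates the two components with vanishing error. So $N^\sigma_{Q_{j+1}}$ tends uniformly to $N^\sigma_{Q_j}+2^{-j-1}N_P^\sigma$. We can thus make $r_{j+1}$ as close to $r_j$ as required.

For $Q=\lim Q_j$, both $|N^\sigma_Q-N^\sigma_{Q_j}|$ and $|N^\sigma_{Q_j}-e|$ are at most $2^{-j}$. $\square$

## 5. Projections of measures

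We return to exact observations. A polynomial cannot confine a sign to an interval, so a different mechanism is needed.

For $\omega\in\mathbb R^d$ and $(a,b)\in\mathbb R^d\times\mathbb R$, put $\pi_\omega(a,b)=a+b\omega$. Fix a closed ball $\Omega\subset\mathbb R^d$. A *slab* is the closed region between two distinct parallel hyperplanes of $\mathbb R^d$. The volume of a set $A$ is written $|A|$.

A measure is *regular* if it has a $C^\infty$ density with compact support. A property *can be obtained by perturbing* a regular measure $\mu$ if it holds for regular measures of the same mass, arbitrarily close to $\mu$ weakly, and supported in any prescribed neighbourhood of $\operatorname{supp}\mu$.

The first lemma adapts Keich's form [11] of the Perron tree.

**Lemma 5.1.** *Let $\ell_0,\dots,\ell_r$, $r\ge1$, be affine functions on a Euclidean space, and let $W$ be a bounded set. There are a constant $C$ and, for each $n\ge1$, a family $\Lambda_n$ of $4^n$ affine functions with coefficients bounded by $C$, such that for $x\in W$:*

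1. *if $\min_i\ell_i(x)\le0\le\max_i\ell_i(x)$, the closed $4^{-n}$-neighbourhood of $\{\ell(x):\ell\in\Lambda_n\}$ has length at most $C/n$;*
2. *if the $\ell_i(x)$ have the same sign and $|\ell_0(x)|\ge\dots\ge|\ell_r(x)|$, the $4^n$ values $\ell(x)$ are at least $4^{-n}|\ell_r(x)|$ apart.*

*Proof.* Let $(\lambda_u)_{0\le u\le2}$ be the piecewise linear path with $\lambda_{i/r}=\ell_i$ and $\lambda_u=\ell_r$ for $u\ge1$. Let $\Lambda_n$ consist of the sums
$$\sum_{j=1}^{2n}\epsilon_j2^{-j}\lambda_{j/n},\qquad\epsilon_j\in\{0,1\}.$$
Let $C_0$ be a Lipschitz constant for all the maps $u\mapsto\lambda_u(x)$, $x\in W$.

In the first case, $\lambda_u(x)=0$ for some $u\le1$. Put $k=\lfloor nu\rfloor$. The first $k$ terms give at most $2^k$ values. The others contribute at most
$$\sum_{j>k}2^{-j}C_0(j-k)/n\le2C_02^{-k}/n$$
in absolute value. The length is therefore at most $4C_0/n+2^{1-n}$.

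In the second case, $|\lambda_{j/n}(x)|$ is non-increasing in $j$. Two sums whose digits first differ at $j$ are at distance at least
$$|\lambda_{j/n}(x)|\Big(2^{-j}-\sum_{i=j+1}^{2n}2^{-i}\Big)\ge4^{-n}|\ell_r(x)|.\qquad\square$$

We use this tree as the kernel of a density estimator. The estimator will concentrate the projections indexed by a slab and nearly preserve those away from it.

**Lemma 5.2.** *Let $\mu$ be regular on $\mathbb R^{d+1}$, let $A$ be a slab, let $B\subset\Omega\setminus A$ be compact, and let $\varepsilon>0$. By perturbing $\mu$ one can obtain $\tilde\mu$ with*
$$|\pi_\omega(\operatorname{supp}\tilde\mu)|\le\varepsilon\quad(\omega\in A\cap\Omega),\qquad\|\pi_\omega(\tilde\mu-\mu)\|\le\varepsilon\quad(\omega\in B).$$

*Proof.* We may assume that $\mu$ is a probability and, after a rotation, that $A=\{\alpha\le\omega_1\le\beta\}$. Apply Lemma 5.1 with $x=\omega_1$, $\ell_0(x)=x-\alpha$ and $\ell_1(x)=\kappa(x-\beta)$. Its first case holds on $A\cap\Omega$. For small $\kappa>0$ its second case holds on $B$, where $|\ell_1|\ge c$ for some $c>0$.

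Draw the function $x\mapsto a_1+bx$ uniformly from $\Lambda_n$. Add to $a_1$ an independent uniform variable on $[-4^{-n}/2,4^{-n}/2]$, and take $a_2,\dots,a_d$ independent and uniform on $[0,1]$. Given the chosen function, $\pi_\omega(a,b)$ is uniform on a box of volume $4^{-n}$. If $\omega\in B$, a point lies in at most $1+1/c$ of these $4^n$ boxes.

Let $\nu$ be the law of $(a,b)$, convolved with a smooth probability density of sufficiently small support. Then $\nu$ is regular and supported in a ball independent of $n$. With $C_1$ independent of $n$,

- $|\pi_\omega(\operatorname{supp}\nu)|\le C_1/n$ for $\omega\in A\cap\Omega$;
- the density of $\pi_\omega\nu$ is at most $C_1$ for $\omega\in B$.

Let $\nu_h$ be the image of $\nu$ under $z\mapsto hz$. Draw $Z_1,\dots,Z_M$ independently from $\mu$, with $M\ge\sqrt n$, and put
$$\tilde\mu=\frac1M\sum_{i=1}^M\delta_{Z_i}*\nu_h,\qquad Mh^d=\sqrt n.$$
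For $\omega\in A\cap\Omega$, the projected support has volume at most $C_1/\sqrt n$.

For $\omega\in B$, the density of $\pi_\omega\tilde\mu$ at $y$ is an average of $M$ independent variables in $[0,C_1h^{-d}]$. Its mean $g(y)$ is the density of $\pi_\omega(\mu*\nu_h)$, and its variance is at most $C_1g(y)/\sqrt n$. All these densities vanish outside a fixed bounded set. By the Cauchy–Schwarz inequality,
$$\Gamma(\omega):=\|\pi_\omega(\tilde\mu-\mu*\nu_h)\|\quad\text{satisfies}\quad\mathbb E\,\Gamma(\omega)\le C_2n^{-1/4},$$
with $C_2$ independent of $n$, $M$ and $\omega$. Fix $n$ so that $C_1/\sqrt n\le\varepsilon$ and $C_2n^{-1/4}\le\varepsilon/4$, and let $M\to\infty$.

Changing one $Z_i$ changes $\Gamma(\omega)$ by at most $2/M$. As usual for kernel estimators, the bounded differences inequality [8, Ch. 9] gives
$$\mathbb P(\Gamma(\omega)>\varepsilon/2)\le e^{-M\varepsilon^2/32}.$$
The projection of a smooth density $f$ is $y\mapsto\int f(y-b\omega,b)\,db$. As an element of $L^1$, it is Lipschitz in $\omega$ with constant $\int|b||\nabla f|$. Hence $\Gamma$ is $O(1/h)$-Lipschitz. A union bound over a net of $O(h^{-d})=O(M)$ points shows that $\sup_B\Gamma\le3\varepsilon/4$ with probability tending to one.

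Finally, $\|\mu*\nu_h-\mu\|\to0$, and $\tilde\mu\to\mu$ weakly almost surely. The support of $\tilde\mu$ lies within $O(h)$ of that of $\mu$. $\square$

Slabs are unbounded when $d\ge2$, but averages of their unions can be localized. The first step below is an approximate form of the covering theorems of [6, 9].

**Lemma 5.3.** *Let $s:\Omega\to[0,1]$ be continuous and let $\varepsilon>0$. There are finite unions of slabs $A_1,\dots,A_K$ and compact sets $B_i\subset\Omega\setminus A_i$ such that, for all $\omega\in\Omega$,*
$$s(\omega)-\varepsilon<\frac{\#\{i:\omega\in B_i\}}K\le\frac{\#\{i:\omega\notin A_i\}}K<s(\omega)+\varepsilon.$$

*Proof.* Write $Q_R=[-R,R]^d$. For $0<\delta<1<R$, we first construct a finite union of slabs $A$ with
$$v:=|A\cap Q_R|>0,\qquad|(A\cap Q_R)\setminus Q_\delta|\le\delta v.\tag{5}$$
For $d=1$, take $A=Q_\delta$. For $d\ge2$, write $\omega=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. List the functions $\delta\pm x_j$ as $p_0,\dots,p_r$, and apply Lemma 5.1 with $\ell_i=3^{-i}p_i$ and $W=[-R,R]^{d-1}$. Put
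$$A=\bigcup_{\ell\in\Lambda_n}\{(x,y):|y/\rho-\ell(x)|\le4^{-n}\},$$
where $\rho>0$, independent of $n$, is so small that $|y|\le\delta$ on $A$ whenever $x\in W$.

If $\|x\|_\infty\le\delta/2$, the second case of Lemma 5.1 applies, and the length of the section of $A$ above $x$ is bounded below independently of $n$. If $x\in W$ and $\|x\|_\infty>\delta$, the first case applies, and this length is $O(1/n)$. A large $n$ gives (5).

Let $\mathcal C$ be the set of uniform limits on $\Omega$ of averages $K^{-1}\sum_i\mathbf 1_{A_i^c}$, where the $A_i$ are finite unions of slabs. This set is closed and stable under products. It contains $1-g*\mathbf 1_A$ for every probability density $g$. Indeed, the sets $\omega-A$ form a Vapnik–Chervonenkis class. For independent $V_i$ with density $g$, the averages $K^{-1}\sum_i\mathbf 1_{A+V_i}$ therefore converge uniformly to $g*\mathbf 1_A$ almost surely [8, Ch. 12–13].

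To show that $s\in\mathcal C$, we may assume $0<s<1$. Extend $-\log s$ to a continuous compactly supported function $T\ge0$, and put $I=\int T$. Choose $R$ with $\Omega-\operatorname{supp}T\subset Q_R$. As $\delta\to0$, (5) gives $v\to0$ and $(T*\mathbf 1_A)/v\to T$ uniformly on $\Omega$. Hence
$$\big(1-(T*\mathbf 1_A)/I\big)^{\lceil I/v\rceil}\longrightarrow e^{-T}=s$$
uniformly on $\Omega$, and $s\in\mathcal C$.

Choose the $A_i$ so that their average differs from $s$ by less than $\varepsilon$. As $\eta\downarrow0$, the relatively open sets
$$\big\{\omega\in\Omega:\#\{i:\operatorname{dist}(\omega,A_i)>\eta\}>K(s(\omega)-\varepsilon)\big\}$$
increase to $\Omega$. By compactness, one of them equals $\Omega$. For that $\eta$, take $B_i=\{\omega\in\Omega:\operatorname{dist}(\omega,A_i)\ge\eta\}$. $\square$

## 6. Polynomial curves

Let $\Pi_d$ be the space of polynomials of degree at most $d$. Let $\Delta_k=\{0\le t_1\le\dots\le t_k\le1\}$ be the closure of $\mathcal T_k$. For $\tau\in\Delta_k$, let $\pi_\tau p$ now denote the remainder of $p$ modulo $q_\tau=\prod_i(t-t_i)$. For $\tau\in\mathcal T_k$, this remainder and the values of $p$ on $\tau$ determine each other.

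For $k>d$, the map $\pi_\tau$ is injective on $\Pi_d$. For $k\le d$, it is a shear depending continuously on $\tau$, followed by a coordinate projection. The overlap of two regular measures is then continuous in $\tau$. For the same reason, their overlap under $\pi_\omega$ is continuous in $\omega$.

The next result changes the errors on grids of size $d$ while nearly preserving those on smaller grids.

**Proposition 6.1.** *Let $\mu^\pm$ be regular measures on $\Pi_d$, of mass at most $1$. Let $s:\Delta_d\to[0,1]$ be continuous and let $\varepsilon>0$. By perturbing $\mu^\pm$ one can obtain $\tilde\mu^\pm$ such that*

1. $|\mathcal O_\tau(\tilde\mu^+,\tilde\mu^-)-s(\tau)\mathcal O_\tau(\mu^+,\mu^-)|\le4\varepsilon$ *on* $\Delta_d$;
2. $|\mathcal O_\tau(\tilde\mu^+,\tilde\mu^-)-\mathcal O_\tau(\mu^+,\mu^-)|\le6\varepsilon$ *on* $\Delta_k$ *for* $k<d$;
3. $\|\tilde\mu^+\wedge\tilde\mu^-\|\le4\varepsilon$.

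*Proof.* Write $p=a+bt^d$ with $a\in\Pi_{d-1}\simeq\mathbb R^d$. For $\omega\in\Pi_{d-1}$, the remainder of $p$ modulo $t^d-\omega$ is $a+b\omega=\pi_\omega p$. The map $\tau\mapsto t^d-q_\tau$ embeds $\Delta_d$ in the interior of a ball $\Omega$. Extend $s$ continuously to a map $\Omega\to[0,1]$, with $s=1$ on $\partial\Omega$ and $s(\omega_0)=0$ at some point $\omega_0$. Take $A_i$ and $B_i$ from Lemma 5.3, and abbreviate $o(\omega)=\mathcal O_\omega(\mu^+,\mu^-)$.

Starting from $\mu_i^\pm=\mu^\pm/K$, we perturb these $2K$ measures so that, for each $i$, each sign $y$ and each $J\subset\{1,\dots,K\}$,
$$\|\pi_\omega(\mu_i^y-\mu^y/K)\|<\varepsilon/K\qquad(\omega\in B_i),\tag{6}$$
$$\mathcal O_\omega\Big(\sum_{j\in J}\mu_j^+,\sum_{j\in J}\mu_j^-\Big)<\frac{\#J}K\,o(\omega)+\varepsilon\qquad(\omega\in\Omega),\tag{7}$$
$$\mathcal O_\omega\Big(\mu_i^y,\sum_{j=1}^K\mu_j^{-y}\Big)<\varepsilon/K\qquad(\omega\in A_i\cap\Omega).\tag{8}$$

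Conditions (6) and (7) hold at the start. Run through the finitely many choices of $i$, $y$ and a slab of $A_i$. Each time, apply Lemma 5.2 to the current $\mu_i^y$, with this slab and $B=B_i$. The projections of the current $\sum_j\mu_j^{-y}$ have uniformly bounded densities, so a sufficiently small projected support gives (8) on this slab. By Lemma 2.1, a sufficiently small perturbation preserves (7) and the instances of (8) already obtained. Condition (6) is preserved if the tolerances used in Lemma 5.2 sum to less than $\varepsilon/K$.

Put $\tilde\mu^\pm=\sum_i\mu_i^\pm$. Keeping only the indices with $\omega\in B_i$, relations (1), (3) and (6) give
$$\mathcal O_\omega(\tilde\mu^+,\tilde\mu^-)\ge(s(\omega)-\varepsilon)\,o(\omega)-2\varepsilon.$$
Now take $J=\{i:\omega\notin A_i\}$. By (2) and (8), removing the other indices from both classes lowers the overlap by at most $2\varepsilon$. So (7) gives
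$$\mathcal O_\omega(\tilde\mu^+,\tilde\mu^-)\le(s(\omega)+\varepsilon)\,o(\omega)+3\varepsilon.$$
This proves assertion 1. It also proves assertion 3, on taking $\omega=\omega_0$, because projecting cannot decrease the overlap.

Let $\tau\in\Delta_k$ with $k<d$. The $\omega$ for which $q_\tau$ divides $t^d-\omega$ form an affine space of positive dimension that meets $\Omega$. Choose such an $\omega$ on $\partial\Omega$. Then $\pi_\tau$ factors through $\pi_\omega$, and $\omega\notin B_i$ for fewer than $\varepsilon K$ indices. By (6), $\|\pi_\tau(\tilde\mu^y-\mu^y)\|\le3\varepsilon$. Assertion 2 follows from (3). $\square$

Let $D\in\{1,2,\dots,\infty\}$, and let $e\ge0$ be defined on the grids of size at most $D$. Put $c_0=1/2$ and $c_k=\inf_{\mathcal T_k}e$. We replace (H1) by a stronger hypothesis.

**(H3)** $\sup_{\mathcal T_k}e<c_{k-1}$ for every integer $1\le k\le D$.

**Theorem 6.2.** *Under (H2) and (H3), there is a balanced pair such that $Err^*_\tau=e(\tau)$ for every grid of size at most $D$, and $X$ is a polynomial of degree at most $D$. Each derivative of $X$ is bounded on $[0,1]$ by a deterministic constant.*

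*Proof.* We use a category argument, in the manner of Körner's construction of Besicovitch sets [12]. Extend $e$ to $\Delta_k$ by the value $\sup_{\mathcal T_k}e$ on the boundary. It remains upper semicontinuous. Choose continuous functions $f_{k,j}>e$ on $\Delta_k$ that decrease to $e$ as $j\to\infty$.

Put $w_d=c_{d-1}-c_d>0$ and $c_*=\inf_dc_d$. Let $V_d\subset\Pi_d$ be the open ball of radius $4^{-d}/2$ about the constant $4^{-d}$, for the $\ell^1$ norm of the coefficients. A *configuration* is a family $\mu=(\mu_d^\pm)_{d\le D}$, where each $\mu_d^\pm$ has mass $w_d$ and is carried by $\overline{V_d}$. With the product of the weak topologies, configurations form a compact metrizable space.

A configuration defines a balanced pair by
$$\mathbb P(X\in\cdot\,,Y=\pm1)=c_*\delta_0+\sum_d\mu_d^\pm.$$
The $j$-th derivative of $X$ is bounded by $2\sup_dd^j4^{-d}$. The values of the $d$-th component lie in $[4^{-d}/2,\,3\cdot4^{-d}/2]$, so a single value identifies the component. For $\tau\in\mathcal T_k$ it follows that
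$$Err^*_\tau=F_\mu(\tau)+\sum_{d<k}\|\mu_d^+\wedge\mu_d^-\|,\qquad F_\mu(\tau):=c_*+\sum_{d\ge k}\mathcal O_\tau(\mu_d^+,\mu_d^-).\tag{9}$$
The last series defines $F_\mu$ on $\Delta_k$. It converges uniformly, so $F$ is jointly upper semicontinuous in $(\mu,\tau)$.

Call $\mu$ *good* if each $\mu_d^\pm$ is regular with support in $V_d$, and $F_\mu>e$ on every $\Delta_k$. Good configurations exist by (H3), since taking $\mu_d^+=\mu_d^-$ gives $F_\mu=c_{k-1}$ on $\Delta_k$. Let $\mathcal X$ be the closure of the set of good configurations. By upper semicontinuity, $F_\mu\ge e$ for all $\mu\in\mathcal X$, and the sets
$$G_{k,j}=\big\{\mu\in\mathcal X:\ F_\mu<f_{k,j}\text{ on }\Delta_k,\quad\|\mu_k^+\wedge\mu_k^-\|<1/j\big\}$$
are open in $\mathcal X$.

We show that they are dense. Let $\mu$ be good, so that $F_\mu$ is continuous. By compactness there is $\gamma>0$ such that $F_\mu\ge e+3\gamma$ on $\Delta_1,\dots,\Delta_k$ and $f_{k,j}\ge e+3\gamma$ on $\Delta_k$. On $\Delta_k$, put
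$$g=\min(F_\mu,f_{k,j})-\gamma,\qquad H(\tau)=F_\mu(\tau)-\mathcal O_\tau(\mu_k^+,\mu_k^-).$$
Then $H\le c_*+\sum_{d>k}w_d=c_k\le e<g<F_\mu$. Hence $s=(g-H)/(F_\mu-H)$ is continuous with values in $(0,1)$.

Apply Proposition 6.1 to $\mu_k^\pm$, with this $s$ and $6\varepsilon<\min(\gamma,1/j)$. The new $F$ differs from $g$ by less than $\gamma$ on $\Delta_k$. It moves by less than $\gamma$ on smaller grids and is unchanged on larger ones. The new configuration is therefore good and belongs to $G_{k,j}$, and it can be taken arbitrarily close to $\mu$.

By Baire's theorem, some $\mu$ belongs to all the $G_{k,j}$. For this configuration $F_\mu=e$ and every $\|\mu_d^+\wedge\mu_d^-\|$ vanishes. Equation (9) concludes the proof. $\square$

*Remark 1.* Multiplying $X$ by $t^m(1-t)^m$ leaves the profile unchanged and gives a curve bounded in $\mathcal H_1$. Theorem 6.2 therefore also prescribes limiting errors of the SVM of [17].

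*Remark 2.* Every upper semicontinuous $e\ge0$ on $\mathcal T_d$ with $\sup e<1/2$ is realized in degree $d$: assign suitable constants to the smaller sizes. The degree cannot be lowered, because the profile of a polynomial of degree less than $d$ is constant on $\mathcal T_d$. For example, given any open set $G\subset(0,1)$, there is a random straight line whose value at $t$ has Bayes error $0$ for every $t\in G$ and $0.49$ for every other $t\in(0,1)$.

*Remark 3.* For polynomials and $D=\infty$, (H3) cannot be weakened to (H1). The function equal to $0$ on grids meeting $(0,1/2)$ and to $1/4$ on the others satisfies (H1) and (H2). But a polynomial is determined by any infinite set of its values. The martingale argument would then force the errors along strictly increasing grids in $[1/2,1)$ to tend to $Err^*=0$. We do not characterize all polynomial profiles.
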